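# Finding the best-conditioned weighted sum for convex quadratic multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several improved steepest descent methods for multi-objective optimization treat the Hessian of a weighted sum of the objectives as a multiple of the identity. We study the cost of finding the weights for which this model is most accurate. Let the objectives be convex quadratics whose Hessians have a positive definite sum, and let $\kappa_*$ be the least condition number of a weighted sum. We give a randomized algorithm that, in exact arithmetic and with high probability, finds weights with condition number at most $(1+\varepsilon)\kappa_*$. It uses $\tilde O(\sqrt{\kappa_*})$ evaluations of the objective vector and of weighted gradients, where $\tilde O$ hides powers of logarithms and of $1/\varepsilon$. The best earlier bound known to us is $\tilde O(\kappa_*^{3/2})$. Consequently, one Pareto optimal point, the minimizer of the selected sum, can be approximated as fast as if the best weights were given, up to logarithmic factors. We also obtain nearly optimal one-sided and two-sided diagonal preconditioners at the square-root cost, which answers a question of Jambulapati, Li, Musco, Shiragur, Sidford and Tian.

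## 1. Introduction

We start from a single strongly convex quadratic whose Hessian has condition number $\kappa$. Steepest descent reaches relative accuracy $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ gradients, and the Chebyshev and conjugate gradient methods need $O(\sqrt\kappa\log(1/\varepsilon))$. The square root cannot be improved in large dimension [1]. Up to logarithmic factors, randomization does not improve it either [2].

With several objectives there is no single Hessian. The problem studied here is
$$\min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\ldots,F_m(x))^\top,\qquad F_i(x)=\tfrac12x^\top H_ix-b_i^\top x, \tag{1}$$
where every $H_i$ is positive semidefinite and $\sum_iH_i$ is positive definite. For $w\in\mathbb R^m_+$, put $F_w=\sum_iw_iF_i$ and $H(w)=\sum_iw_iH_i$. Whenever $H(w)$ is nonsingular, the minimizer of $F_w$ is Pareto optimal. The weights therefore decide how hard it is to reach a solution, and the most favorable condition number is
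$$\kappa_*=\min\{\operatorname{cond}H(w):\ w\in\mathbb R^m_+,\ H(w)\succ0\}. \tag{2}$$
This number does not change when the objectives are rescaled, and it can be far below the obvious alternatives. For example, take $F_1=x_1^2/2$ and $F_i=x_2^2/2-ix_2$ for $2\le i\le m$. Every Hessian is singular and equal weights give condition number $m-1$, whereas $\kappa_*=1$.

The multi-objective steepest descent method of Fliege and Svaiter [3] moves along $v(x)=-\nabla F_\lambda(x)$, where $\lambda$ minimizes $\|\nabla F_\lambda(x)\|$ over the unit simplex. El Moudden and El Mouatasim [4] and W. Chen, Tang and Yang [5] modify its stepsize using the curvature of $F_\lambda$. In particular, the first scheme of [5] replaces $H(\lambda)$ by a multiple of the identity. On quadratics, the second scheme of [5] is an exact line search for $F_\lambda$. In these methods the weights are selected without regard to $\operatorname{cond}H(\lambda)$.

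For $\mu_i$-strongly convex and $L_i$-smooth objectives, the known rate of steepest descent depends on $\max_iL_i/\min_i\mu_i$ [6]. Scaling reduces this to $\max_i(L_i/\mu_i)$, and acceleration takes its square root [7]. For objectives with a common minimizer, Efroni et al. [8] choose weights that maximize the least eigenvalue of the weighted Hessian.

The closest work is that of Jambulapati et al. [9], where (2) is called matrix-dictionary recovery. Given factorizations of the $H_i$, they approximate (2) within a factor $1+\varepsilon$ at the cost of $\tilde O(\kappa_*^{3/2})$ products with the factors. They deduce the same exponent for optimal diagonal preconditioning. Finding the weights thus costs a factor $\kappa_*$ more than using them. They ask whether the exponent can be lowered to $1/2$, and they obtain this for diagonal preconditioning under the assumption that a width-independent semidefinite programming solver exists.

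Our aim is to remove this gap without such an assumption. Theorem 4.2 gives a randomized algorithm that finds weights with $\operatorname{cond}H(w)\le(1+\varepsilon)\kappa_*$ from
$$\tilde O(\sqrt{\kappa_*})$$
evaluations of $F$ and of weighted gradients. Neither $\kappa_*$ nor a factorization has to be known. The resulting Pareto optimal point is determined by these weights. Unlike the limit of a descent method, it need not dominate the initial point.

As in [9], the outer loop is the matrix multiplicative weights method [10]. We reduce its number of rounds to $\tilde O(1)$ by minimizing in each round a trace of the resolvent $(I+H(w))^{-1}$, under a spectral bound on $H(w)$. Two ideas make this subproblem affordable. First, a sampled version of it can be solved at nearly the cost of one linear system, by an accelerated method whose weights change at every step. Second, although the solution may overfit the sample, its expectation is nearly optimal for the exact trace. A sequence of shrinking boxes turns this fact into an algorithm.

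The paper is organized as follows. Section 2 fixes the notation and collects auxiliary facts. Section 3 presents the inner scheme for the sampled subproblem. Section 4 presents the outer scheme and proves the main theorem. Section 5 treats Pareto optimal points and diagonal preconditioning, and Section 6 concludes.

## 2. Preliminaries

We write $\langle m\rangle=\{1,\ldots,m\}$ and $\mathbf 1=(1,\ldots,1)^\top$. Inequalities between vectors are componentwise, and $\preceq$ is the semidefinite order. For matrices, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, $\|X\|$ is the Frobenius norm and $\|X\|_{\rm op}$ is the operator norm. Each objective defines the seminorm $\|X\|_i=\langle X,H_iX\rangle^{1/2}$.

**Definition 2.1.** A point $\bar x$ is *Pareto optimal* for (1) if $F(x)\le F(\bar x)$ implies $F(x)=F(\bar x)$.

**Definition 2.2.** An *evaluation* returns either $F(x)$ or the single vector $\nabla F_w(x)$, for a chosen $x$ and $w$.

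Since
$$\|x\|_i^2=F_i(x)+F_i(-x)-2F_i(0),\qquad H(w)x=\nabla F_w(x)-\nabla F_w(0),$$
all seminorms of a vector, or one product with $H(w)$, cost $O(1)$ evaluations. We work in exact real arithmetic with access to Gaussian random numbers.

In each statement, $\delta\in(0,1)$ is a failure probability. The symbol $\tilde O$ hides a fixed power of the reciprocal of the accuracy parameter. It also hides fixed powers of the logarithms of $m$, $n$, $1/\delta$ and whichever of $L$, $1+\beta$, $\kappa_*$ occur in the statement. Our algorithms use $\tilde O(m+n)$ further operations per evaluation.

Until Theorem 4.2 we impose the following normalization, which that theorem removes.

**(A)** $1/(4n)\le\|H_i\|_{\rm op}\le1$ for all $i\in\langle m\rangle$.

For $w\ge0$ and a matrix $D$ with $n$ rows, define $G(w)=I+H(w)$ and
$$\Psi_D(w)=\langle D,G(w)^{-1}D\rangle=\max_X\,\{2\langle D,X\rangle-\langle X,G(w)X\rangle\}. \tag{3}$$
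This function is nonincreasing in $w$ and takes values in $[0,\|D\|^2]$.

A *sketch* with $s$ columns is a matrix $\Xi\in\mathbb R^{n\times s}$ with independent $N(0,1/s)$ entries. Every sketch is drawn independently of the past. The next lemma is the standard Gaussian trace estimate.

**Lemma 2.1.** *Let $M\succeq0$, $0<\xi\le1$, $s\ge4/\xi$ and $\chi=\langle\Xi,M\Xi\rangle$. Then*
$$\mathbb P(|\chi-\operatorname{tr}M|>\xi\operatorname{tr}M)\le2e^{-s\xi^2/8},\qquad \mathbb E(\chi-(1+\xi)\operatorname{tr}M)_+\le e^{-s\xi^2/8}\operatorname{tr}M.$$

*Proof.* We may assume $\operatorname{tr}M=1$. Then $\chi$ is a convex combination of variables with law $\chi^2_s/s$, so $\mathbb Ee^{t(\chi-1)}\le e^{2t^2/s}$ for $|t|\le s/4$. Take $t=\pm s\xi/4$. The first bound follows from Markov's inequality, and the second from $x_+\le e^{tx}$ for $t\ge1$. □

**Lemma 2.2.** *Let $0\preceq C\preceq B$ be $n\times n$ matrices and let $r\ge2$ be an integer.*

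*(i) $\|B\|_{\rm op}\operatorname{tr}B^{r-1}\le n^{1/r}\operatorname{tr}B^r$.*

*(ii) If $\operatorname{tr}(B^{r-1}C)\ge\vartheta\operatorname{tr}B^r$ with $0<\vartheta\le1$, then $\operatorname{tr}(B-C)^r\le(1-\vartheta^2/4)\operatorname{tr}B^r$.*

*Proof.* For (i), multiply $\|B\|_{\rm op}\le(\operatorname{tr}B^r)^{1/r}$ by $\operatorname{tr}B^{r-1}\le n^{1/r}(\operatorname{tr}B^r)^{1-1/r}$.

For (ii), put $t=\vartheta/(2r)$, so that $0\preceq B-C\preceq B-tC$. By Hölder's inequality for Schatten norms [11], any product of $r$ factors from $\{B,C\}$ has trace at most $\operatorname{tr}B^r$ in absolute value. Expanding the power gives
$$\operatorname{tr}(B-C)^r\le\operatorname{tr}(B-tC)^r\le\big(1-rt\vartheta+[(1+t)^r-1-rt]\big)\operatorname{tr}B^r.$$
The square bracket is at most $(rt)^2=\vartheta^2/4$. □

The last fact is [12, Theorem 8.2], applied to the ellipse with foci $a$ and $a+b$ that passes through $a-1/2$.

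**Proposition 2.1.** *Let $f$ be analytic and bounded by $2$ for $\operatorname{Re}x\ge a-1/2$. For $b\ge1$ and $0<\iota<1$, a Chebyshev interpolant of degree $O(\sqrt b\log(2b/\iota))$ approximates $f$ within $\iota$ on $[a,a+b]$.*

Its coefficients are obtained by a fast Fourier transform. Applying it to a matrix and a vector takes one product per degree.

## 3. The inner scheme

Fix $c\in\mathbb R^m_+$, $\beta>0$, $L\ge1$ and an accuracy $0<\xi\le1/100$. In this section we approximately minimize $\Psi_D$, for a matrix $D$ with few columns, over the set
$$\mathcal B=\{w:\ c\le w\le c+\beta\mathbf 1,\ G(w)\preceq LI\},$$
which is assumed to be nonempty. In particular, $G(c)\preceq LI$.

We attach a *price* $z_i>0$ to each objective and let its weight grow steeply as $\|X\|_i^2$ approaches the price. Put
$$p=\lceil\xi^{-1}\log(3+2m\beta/\xi)\rceil,\qquad \rho=\xi/p,$$
$$u_i(X,z)=2\beta\Big(\frac{\|X\|_i^2}{z_i}\Big)^p,\qquad \varphi_i(X,z)=\frac{u_i(X,z)\|X\|_i^2}{p+1}.$$
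The choice of $p$ gives
$$p\ge1/\xi,\qquad 2\beta(1-\xi)^p\le\xi/m. \tag{4}$$
The function $a^{p+1}/z^p$ is jointly convex for $a\ge0$, $z>0$, and nondecreasing in $a$. Hence $\varphi_i$ is jointly convex in $(X,z)$. Its derivatives are
$$\nabla_X\varphi_i=2u_iH_iX,\qquad \partial_{z_i}\varphi_i=-\frac p{p+1}\,\frac{\|X\|_i^2}{z_i}\,u_i. \tag{5}$$

**Lemma 3.1.** *(i) If $\|X'\|_i/\sqrt{z_i'}\le\|X\|_i/\sqrt{z_i}+\rho$, then $u_i(X',z')\le e^{4\xi}u_i(X,z)+\xi/m$.*

*(ii) If $\|Y\|_i\le2\sqrt{z_i}$ and $z_i'\ge z_i+\rho^{-2}\|S\|_i^2$, then, with $u_i=u_i(Y,z)$,*
$$\varphi_i(Y+S,z')\le\varphi_i(Y,z)+2u_i\langle H_iY,S\rangle+13\rho^{-2}(2u_i+\xi/m)\|S\|_i^2.$$

*Proof.* (i) If $\|X\|_i/\sqrt{z_i}\ge1/2$, the weight grows by at most $(1+2\rho)^{2p}\le e^{4\xi}$. Otherwise $\|X'\|_i^2/z_i'\le1-\xi$, and (4) applies.

(ii) Write $u^+=2u_i+\xi/m$, and recall that $\varphi_i$ is nonincreasing in $z_i$. Suppose first that $\|S\|_i\le\rho\sqrt{z_i}$. By (i), $u_i(\cdot,z)\le u^+$ on the segment from $Y$ to $Y+S$. The second derivative of $\varphi_i(\cdot,z)$ in the direction $S$ is then at most $(4p+2)u^+\|S\|_i^2$ there, and Taylor's formula proves the claim.

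Otherwise, $z_i''=\rho^{-2}\|S\|_i^2$ lies in $[z_i,z_i']$, and $\|Y\|_i\le2\|S\|_i/\rho$. Part (i) gives $u_i(Y+S,z'')\le u^+$. Therefore
$$\varphi_i(Y+S,z')\le u^+\|Y+S\|_i^2\le9\rho^{-2}u^+\|S\|_i^2.$$
It remains to use $\varphi_i(Y,z)\ge0$ and $|2u_i\langle H_iY,S\rangle|\le4\rho^{-1}u_i\|S\|_i^2$. □

The first procedure raises prices until the weights $c+u$ nearly satisfy the spectral bound. Increasing dual variables along the top of the spectrum is familiar from positive semidefinite programming [13, 14]. Here it must be done without increasing the Lyapunov function of an accelerated method.

Let $r$ be the least odd integer with $r\ge\max\{2,\xi^{-1}\log n\}$. The proofs are also valid for the next even integer. Put
$$N_1=1+\Big\lceil4\xi^{-6}\Big(\log n+r\log\frac{L+2m\beta}{\xi}\Big)\Big\rceil.$$

**Algorithm 1 (price update).** *Input:* $X$, prices $z$ and $\delta$.

1. Set $z_i\leftarrow\max\{z_i,\|X\|_i^2\}$ for all $i$.
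2. Repeat at most $N_1$ times:
   - (a) Put $u=u(X,z)$ and $B=H(c+u)$. Draw a sketch with $\lceil8\xi^{-2}\log(2(m+1)N_1/\delta)\rceil$ columns. Compute $V=B^{(r-1)/2}\Xi$ and $\sigma_i=\|V\|_i^2$.
   - (b) If $\langle V,(I+B)V\rangle\le(1+10\xi)L\|V\|^2$, return $z$.
   - (c) Put $\mathcal I=\{i:\|X\|_i^2\ge(1-\xi)z_i\}$ and $M=\sum_{i\in\mathcal I}u_i\sigma_i$. Find the least $\alpha>0$ for which $\mathcal J=\{i\in\mathcal I:\alpha\sigma_i\ge\rho z_i\}$ satisfies $\sum_{i\in\mathcal J}u_i\sigma_i\ge\xi M$.
   - (d) Set $z_i\leftarrow z_i+\min\{\alpha\sigma_i,\rho z_i\}$ for $i\in\mathcal I$.
3. Return $z$.

**Lemma 3.2.** *Algorithm 1 is well defined and uses $\tilde O(1)$ evaluations, apart from computing the $\|X\|_i$. Moreover:*

*(i) for every $w^\circ=c+u^\circ\in\mathcal B$, it never increases $\sum_i\varphi_i(X,z)+\langle u^\circ,z\rangle$;*

*(ii) with probability at least $1-\delta$, its output satisfies $G(c+u(X,z))\preceq e^{14\xi}LI$.*

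*Proof.* (i) While $z_i\le\|X\|_i^2$, formula (5) gives $-\partial_{z_i}\varphi_i\ge\beta\ge u_i^\circ$. This settles Step 1.

Now suppose that test (b) fails, and put $A=\langle V,(I+B)V\rangle>0$. By (4) and (A), $\sum_{i\notin\mathcal I}u_i\sigma_i\le\xi\|V\|^2$. Also, $\langle u-u^\circ,\sigma\rangle=A-\langle V,G(w^\circ)V\rangle\ge A-L\|V\|^2$. Hence
$$M-\langle u^\circ,\sigma\rangle\ge A-(1+\xi)L\|V\|^2\ge\frac{9\xi}{1+10\xi}A\ge8\xi A.$$
Since $M\le A$, we obtain
$$M\ge8\xi A>0,\qquad \langle u^\circ,\sigma\rangle\le(1-8\xi)M. \tag{6}$$
In particular, $\alpha$ exists. By its minimality, the indices of $\mathcal I$ with $\alpha\sigma_i>\rho z_i$ contribute less than $\xi M$ to $M$.

For $i\in\mathcal I$, on the interval $[z_i,(1+\rho)z_i]$,
$$-\partial_{z_i}\varphi_i\ge\frac p{p+1}(1-\xi)(1+\rho)^{-p-1}u_i\ge(1-4\xi)u_i.$$
Step (d) thus lowers $\sum_i\varphi_i$ by at least $(1-4\xi)(1-\xi)\alpha M$. By (6), it raises $\langle u^\circ,z\rangle$ by at most $(1-8\xi)\alpha M$, which is smaller.

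(ii) By Lemma 2.1, with probability at least $1-\delta$, in every round $\|V\|^2$ and all $\sigma_i$ are within factors $1\pm\xi$ of $\operatorname{tr}B^{r-1}$ and $\operatorname{tr}(B^{r-1}H_i)$, respectively. We work on this event. It implies $\langle V,BV\rangle\ge(1-\xi)\operatorname{tr}B^r$.

If $B\ne0$, Lemma 2.2(i) gives $\langle V,BV\rangle\ge e^{-4\xi}\|B\|_{\rm op}\|V\|^2>0$. Passing test (b) therefore implies $1+\|B\|_{\rm op}\le e^{14\xi}L$. This bound is trivial if $B=0$.

It remains to show that the test is eventually passed. An update replaces $B$ by $B-C$ with $0\preceq C\preceq B$. For $i\in\mathcal J$, it multiplies $u_i$ by $(1+\rho)^{-p}\le1-\xi/2$. By (6),
$$\operatorname{tr}(B^{r-1}C)\ge\frac{\xi}{2(1+\xi)}\sum_{i\in\mathcal J}u_i\sigma_i\ge\frac{4\xi^3}{1+\xi}A\ge\xi^3\operatorname{tr}B^r.$$
By Lemma 2.2(ii), each update multiplies $\operatorname{tr}B^r$ by at most $1-\xi^6/4$. After Step 1 we have $u\le2\beta\mathbf 1$, so $\operatorname{tr}B^r\le n(L+2m\beta)^r$. After $N_1-1$ updates we would have $\|B\|_{\rm op}\le\xi$, and then the test is passed. □

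The inner scheme combines this procedure with an accelerated gradient method on a smoothed maximum, following the principle of Nesterov [15]. Squared steps are accumulated in the prices, much as in AdaGrad [16]. Put
$$k=\lceil10/\rho\rceil,\qquad h=\frac1{4k^4L},\qquad T=\lceil2(h\xi^3)^{-1/2}\rceil,\qquad \gamma=\frac1{\xi T}.$$
Then $T=\tilde O(\sqrt L)$ and $\gamma\le1/(4k^2)$.

**Algorithm 2 (inner scheme).** *Input:* $D,c,\beta,L,\xi,\delta$.

1. If $D=0$, return $c$. Otherwise scale $D$ so that $\|D\|=1$. Set $X^0=U^0=0$ and $z^0=\mathbf 1/(m\beta)$.
2. For $t=0,\ldots,T-1$, compute
$$Y^t=\frac{X^t+U^t}{1+\gamma},\qquad \hat z^t=\frac{z^t}{1+\gamma},\qquad w^t=c+u(Y^t,\hat z^t),\qquad R^t=G(w^t)Y^t-D,$$
$$U^{t+1}=U^t-hR^t,\qquad X^{t+1}=\frac{X^t+U^{t+1}}{1+\gamma},\qquad \tilde z_i^t=\hat z_i^t+k^4h^2\|R^t\|_i^2,$$
and let $z^{t+1}$ be the output of Algorithm 1 for $(X^{t+1},\tilde z^t,\delta/T)$.
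3. Return $\bar w=T^{-1}\sum_{t<T}w^t$.

The spectral bound is enforced at $X^t$, but the gradient is taken at $Y^t$. The following lemma shows that the momentum is too small to spoil the bound, in each seminorm separately.

**Lemma 3.3.** *For all $t$ and $i$, and for every outcome of the sketches,*
$$\frac{\|Y^t\|_i}{\sqrt{\hat z_i^t}}\le\frac{\|X^t\|_i}{\sqrt{z_i^t}}+\rho\le1+\rho. \tag{7}$$

*Proof.* Put $X^j=U^j=0$ and $z^j=z^0$ for $j<0$. Algorithm 1 only raises prices. Hence, for all $j$,
$$\|X^j\|_i\le\sqrt{z_i^j},\qquad \|U^j-U^{j-1}\|_i\le k^{-2}\sqrt{z_i^j},\qquad z^{j-1}\le(1+\gamma)z^j.$$
Since $\gamma k\le1$, we have $z^j\le4z^t$ for $t-k\le j\le t$. Sum the identity $U^j=(1+\gamma)X^j-X^{j-1}$ over $t-k<j\le t$ to get
$$kU^t=X^t-X^{t-k}+\gamma\sum_jX^j+\sum_j(U^t-U^j).$$
The four terms have seminorms at most $1$, $2$, $2$ and $2$ times $\sqrt{z_i^t}$. Thus $\|U^t\|_i\le7\sqrt{z_i^t}/k\le\rho\sqrt{z_i^t}$. The definitions of $Y^t$ and $\hat z^t$ now give (7). □

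**Theorem 3.1.** *Assume (A) and $\mathcal B\ne\emptyset$, and let $D$ have $s$ columns. Algorithm 2 uses $\tilde O(s\sqrt L)$ evaluations and always returns $\bar w$ with $c\le\bar w\le c+3\beta\mathbf 1$. With probability at least $1-\delta$,*
$$G(\bar w)\preceq e^{18\xi}LI,\qquad \Psi_D(\bar w)\le\min_{\mathcal B}\Psi_D+6\xi\|D\|^2. \tag{8}$$

*Proof.* The cost follows from Lemma 3.2. By (7), $u_i(Y^t,\hat z^t)\le2\beta(1+\rho)^{2p}\le3\beta$, which gives the box bound.

Let $\|D\|=1$, and assume that Lemma 3.2(ii) holds in all $T$ calls. Its conclusion also holds at $(X^0,z^0)$. By (7), Lemma 3.1(i) and (A),
$$G(w^t)\preceq e^{4\xi}G(c+u(X^t,z^t))\preceq e^{18\xi}LI\preceq2LI. \tag{9}$$
Averaging proves the first inequality in (8).

Fix $w^\circ=c+u^\circ\in\mathcal B$, and define
$$E(X,z)=\langle X,G(c)X\rangle-2\langle D,X\rangle+\sum_i\varphi_i(X,z),$$
$$\mathcal E_t=E(X^t,z^t)+\langle u^\circ,z^t\rangle+\|U^t\|^2/h.$$
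The function $E$ is jointly convex, $E\ge-1$ and $\mathcal E_0\le1$.

Consider one iteration, and drop the index $t$ from $Y,R,\hat z,\tilde z$. Put $u=u(Y,\hat z)$ and $S=X^{t+1}-Y=-hR/(1+\gamma)$. By (5), $\nabla_XE(Y,\hat z)=2R$. By (9), $\sum_i(2u_i+\xi/m)\|S\|_i^2\le2\langle S,G(w^t)S\rangle\le4L\|S\|^2$. Lemma 3.1(ii) therefore gives
$$E(X^{t+1},\tilde z)\le E(Y,\hat z)+2\langle R,S\rangle+(1+52\rho^{-2})L\|S\|^2\le E(Y,\hat z)-\tfrac54h\|R\|^2,$$
where we used $1+52\rho^{-2}\le k^4$ and $\gamma\le1/3$. Furthermore,
$$\langle u^\circ,\tilde z-\hat z\rangle=k^4h^2\langle R,H(u^\circ)R\rangle\le\tfrac14h\|R\|^2,$$
$$\|U^{t+1}\|^2/h=\|U^t\|^2/h-2\langle R,U^t\rangle+h\|R\|^2.$$
Adding these three relations and applying Lemma 3.2(i), we get
$$\mathcal E_{t+1}\le E(Y,\hat z)+\langle u^\circ,\hat z\rangle+\|U^t\|^2/h-2\langle R,U^t\rangle. \tag{10}$$

Next, $X^t-Y=\gamma Y-U^t$ and $z^t-\hat z=\gamma\hat z$. Joint convexity and (5) yield
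$$E(X^t,z^t)\ge E(Y,\hat z)+2\langle R,\gamma Y-U^t\rangle-\gamma\sum_iu_i\|Y\|_i^2.$$
Together with (10), this gives
$$\mathcal E_{t+1}-\mathcal E_t\le\gamma\Big(-2\langle R,Y\rangle+\sum_iu_i\|Y\|_i^2-\langle u^\circ,\hat z\rangle\Big).$$
Put $Q_t=\langle Y,G(w^t)Y\rangle$, so that $\langle R,Y\rangle=Q_t-\langle D,Y\rangle$. By (7), $\hat z_i\ge(1-\xi)\|Y\|_i^2$. Hence
$$\sum_iu_i\|Y\|_i^2-\langle u^\circ,\hat z\rangle\le Q_t-(1-\xi)\langle Y,G(w^\circ)Y\rangle.$$
Using (3), we arrive at
$$\mathcal E_{t+1}-\mathcal E_t\le\gamma\Big(\frac{\Psi_D(w^\circ)}{1-\xi}-Q_t\Big). \tag{11}$$

Let $\bar Q$ and $\bar R$ be the averages of $Q_t$ and $R^t$. Summing (11), with $\gamma T=1/\xi$, gives
$$\bar Q+\xi\|U^T\|^2/h\le\Psi_D(w^\circ)+4\xi\le4.$$
Since $\bar R=-U^T/(hT)$, it follows that $\|\bar R\|^2\le4/(\xi hT^2)\le\xi^2$.

Finally, every $X$ satisfies $\langle X,G(w^t)X\rangle\ge2\langle D+R^t,X\rangle-Q_t$. Average over $t$ and take $X=G(\bar w)^{-1}D$, which has norm at most one. This yields
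$$\Psi_D(\bar w)\le\bar Q+2\|\bar R\|\le\Psi_D(w^\circ)+6\xi.\qquad □$$

## 4. The outer scheme

The outer loop needs to minimize $\Psi_P$ for an $n\times n$ matrix $P$. A direct use of Theorem 3.1 would cost an extra factor $n$. It is natural to take $D=P\Xi$ instead, because $\mathbb E\Psi_{P\Xi}(w)=\Psi_P(w)$ for fixed $w$. However, the computed weights depend on $\Xi$, so this identity does not apply to them. The next lemma shows that the dependence is harmless for their mean.

**Lemma 4.1.** *Assume (A). Let $\omega$ be a random vector with $0\le\omega\le b\mathbf 1$, which may depend arbitrarily on a sketch $\Xi$ with $s\ge8\xi^{-2}\log(3+mb/\xi)$ columns. Then*
$$\Psi_P(\mathbb E\omega)\le(1+\xi)\,\mathbb E\,\Psi_{P\Xi}(\omega).$$

*Proof.* Put $\bar\omega=\mathbb E\omega$ and $\Theta=(1+\xi)^{-1}G(\bar\omega)^{-1}P$. The matrix $\Theta$ is deterministic, so Lemma 2.1 gives
$$\begin{aligned}
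\mathbb E\,\omega_i\|\Theta\Xi\|_i^2
&\le(1+\xi)\bar\omega_i\|\Theta\|_i^2+b\,\mathbb E\big(\|\Theta\Xi\|_i^2-(1+\xi)\|\Theta\|_i^2\big)_+\\
&\le(1+\xi)\bar\omega_i\|\Theta\|_i^2+\frac\xi m\|\Theta\|^2.
\end{aligned}$$
Insert $X=\Theta\Xi$ in (3) and take expectations:
$$\mathbb E\,\Psi_{P\Xi}(\omega)\ge2\langle P,\Theta\rangle-(1+\xi)\langle\Theta,G(\bar\omega)\Theta\rangle=\frac{\Psi_P(\bar\omega)}{1+\xi}.\qquad □$$

A few samples do not estimate $\mathbb E\omega$ well enough to be used as weights. They do locate it within a fraction of the width of the box. We can then repeat the computation in a smaller box.

Given $L\ge1$ and an accuracy $0<\zeta\le1$, put
$$\beta_j=4nL\,2^{-j},\qquad J=\lceil\log_2(2m\beta_0/\zeta)\rceil,\qquad \xi=\frac\zeta{100J},\qquad L_j=e^{19j\xi}L,$$
$$s=\lceil8\xi^{-2}\log(3+6m\beta_0/\xi)\rceil,\qquad \delta_0=\frac{\xi}{3m\beta_0},\qquad N_2=\lceil72\log(2mJ/\delta)\rceil.$$

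**Algorithm 3 (shrinking boxes).** *Input:* $P,L,\zeta,\delta$.

1. Set $c^0=0$.
2. For $j=0,\ldots,J-1$:
   - (a) Make $N_2$ independent runs of Algorithm 2 with input $(P\Xi,c^j,\beta_j,L_j,\xi,\delta_0)$, each with a new $s$-column sketch. Let $\hat\omega$ be the average output.
   - (b) Set $c^{j+1}=(\hat\omega-\tfrac14\beta_j\mathbf 1)_+$.
3. Return $c^J+\beta_J\mathbf 1$.

If an earlier failure has made $\mathcal B$ empty and some step undefined, the run is counted as a failure.

**Theorem 4.1.** *Assume (A). Algorithm 3 uses $\tilde O(\sqrt L)$ evaluations and $\tilde O(1)$ products with $P$. With probability at least $1-\delta$, its output $w$ satisfies*
$$G(w)\preceq(1+\zeta)LI,\qquad \Psi_P(w)\le\Psi^*+\zeta\|P\|^2,$$
*where $\Psi^*=\min\{\Psi_P(w'):w'\ge0,\ G(w')\preceq LI\}$.*

*Proof.* The cost follows from Theorem 3.1. We show by induction that, with probability at least $1-j\delta/J$, there is a vector $y^j$ such that
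$$c^j\le y^j\le c^j+\beta_j\mathbf 1,\qquad G(y^j)\preceq L_jI,\qquad \Psi_P(y^j)\le\Psi^*+8j\xi\|P\|^2. \tag{12}$$
For $j=0$, take a minimizer. It lies in the box by (A).

Condition on the past, and assume (12). Let $\omega$ be the output of one run in Step 2(a), and set $y^{j+1}=\mathbb E\omega$. We always have $G(\omega)\preceq(L_j+3m\beta_0)I$. Hence Theorem 3.1 gives
$$G(y^{j+1})\preceq(e^{18\xi}L_j+3m\beta_0\delta_0)I\preceq L_{j+1}I.$$
Applied conditionally on $\Xi$, the same theorem gives
$$\mathbb E\,\Psi_{P\Xi}(\omega)\le\mathbb E\big[\Psi_{P\Xi}(y^j)+(6\xi+\delta_0)\|P\Xi\|^2\big]\le\Psi_P(y^j)+7\xi\|P\|^2.$$
Moreover, $\omega\le3(\beta_0+\cdots+\beta_j)\mathbf 1\le6\beta_0\mathbf 1$ and $\mathbb E\Psi_{P\Xi}(\omega)\le\|P\|^2$. Lemma 4.1 now yields $\Psi_P(y^{j+1})\le\Psi_P(y^j)+8\xi\|P\|^2$.

Each $\omega_i$ ranges over an interval of length $3\beta_j$. By Hoeffding's inequality, $\|\hat\omega-y^{j+1}\|_\infty\le\beta_j/4$ except with probability $2me^{-N_2/72}\le\delta/J$. In that case $y^{j+1}$ lies in the new box, which completes the induction.

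The output satisfies $y^J\le w\le y^J+\beta_J\mathbf 1$. Thus $\Psi_P(w)\le\Psi_P(y^J)$, and
$$G(w)\preceq(L_J+m\beta_J)I\preceq(e^{0.19\zeta}L+\zeta/2)I\preceq(1+\zeta)LI.\qquad □$$

We can now state the complete method. For an accuracy $0<\varepsilon\le1$, put
$$\eta=\varepsilon/10,\qquad N=\lceil\eta^{-2}\log(13n)\rceil,\qquad \nu=e^{-N\eta(1-2\eta)},\qquad \iota=\nu/(2N).$$

**Algorithm 4 (best-conditioned weights).** *Input:* $\varepsilon,\delta$. For $j=0,1,\ldots$:

1. Put $\kappa=(1+\eta)^j$ and $\delta_j=\delta/(4(N+1)(j+1)^2)$. By Proposition 2.1, choose a polynomial $\pi$ of degree $\tilde O(\sqrt\kappa)$ with $|\pi(x)^2-e^{-x}|\le\iota$ on $[0,N\kappa]$.
2. Set $w=0$. Repeat $N$ times: add to $w$ the output of Algorithm 3 for $(\pi(H(w)),\,1+\eta\kappa,\,\eta^2,\,\delta_j)$.
3. Draw a sketch with $\lceil32\log(2/\delta_j)\rceil$ columns. If $\|\pi(H(w))\Xi\|^2\le6n\nu$, return $w$ together with
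$$\mu=N\eta(1-3\eta),\qquad \bar\mu=N\eta\kappa(1+2\eta).$$

**Theorem 4.2.** *Let the objectives in (1) be convex quadratics with $\sum_iH_i\succ0$, and let $0<\varepsilon\le1$. With probability at least $1-\delta$, Algorithm 4, preceded by a rescaling of the objectives, stops after $\tilde O(\sqrt{\kappa_*})$ evaluations and returns $w\ge0$ and $\mu,\bar\mu>0$ such that*
$$\mu I\preceq H(w)\preceq\bar\mu I,\qquad \bar\mu/\mu\le(1+\varepsilon)\kappa_*.$$

*Proof.* We first arrange (A). Take a sketch with $O(\log(2m/\delta))$ columns. With probability at least $1-\delta/2$, every $\|\Xi\|_i^2$ is within a factor $2$ of $\operatorname{tr}H_i$. Give weight zero to the objectives with $\|\Xi\|_i=0$, and divide each remaining $F_i$ by $2\|\Xi\|_i^2$. The new Hessians have traces in $[1/4,1]$. So (A) holds, and $\kappa_*$ is unchanged. The scaling is undone in the output.

With probability at least $1-\delta/2$, every call of Algorithm 3 succeeds, and every estimate in Step 3 is within a factor $2$ of $\|\pi(H(w))\|^2$. We work on this event.

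For any trial value $\kappa$, each increment $d$ in Step 2 satisfies
$$H(d)\preceq\big((1+\eta^2)(1+\eta\kappa)-1\big)I\preceq\eta\kappa(1+2\eta)I.$$
Hence $H(w)\preceq\bar\mu I\preceq N\kappa I$ throughout. In particular, $P=\pi(H(w))$ satisfies $\|P^2-e^{-H(w)}\|_{\rm op}\le\iota$.

If the trial is accepted, then $\operatorname{tr}e^{-H(w)}\le12n\nu+n\iota\le13n\nu$. The least eigenvalue of $H(w)$ is therefore at least $N\eta(1-2\eta)-\log(13n)\ge\mu$.

We next show that a trial with $\kappa\ge\kappa_*$ is accepted. In this case some $w^*\ge0$ satisfies $\eta I\preceq H(w^*)\preceq\eta\kappa I$. Thus $\Psi^*\le\|P\|^2/(1+\eta)$ in every call of Algorithm 3. Using the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices [11], and $e^{-H(d)}\preceq G(d)^{-1}$, we obtain
$$\begin{aligned}
\operatorname{tr}e^{-H(w+d)}
&\le\operatorname{tr}\big(e^{-H(w)}G(d)^{-1}\big)\le\Psi_P(d)+n\iota\\
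&\le\Big(\frac1{1+\eta}+\eta^2\Big)\|P\|^2+n\iota\\
&\le(1-\eta+2\eta^2)\operatorname{tr}e^{-H(w)}+2n\iota.
\end{aligned}$$
After $N$ rounds, $\operatorname{tr}e^{-H(w)}\le n\nu+2nN\iota=2n\nu$. Hence $\|P\|^2\le3n\nu$, and the test is passed.

The algorithm therefore stops with $\kappa\le(1+\eta)\kappa_*$, and
$$\frac{\bar\mu}\mu\le\frac{(1+\eta)(1+2\eta)}{1-3\eta}\kappa_*\le(1+10\eta)\kappa_*.$$
There are $\tilde O(1)$ trials, each with $N=\tilde O(1)$ rounds. A product with $P$ costs $\tilde O(\sqrt\kappa)$ evaluations, so Theorem 4.1 gives the stated total. □

## 5. Applications

We first return to problem (1). Recall that $\|v(x)\|$ is the least norm of a convex combination of the gradients at $x$.

**Corollary 5.1.** *Under the assumptions of Theorem 4.2, let $x^0\in\mathbb R^n$. With probability at least $1-\delta$, one can compute a point $x$ with*
$$\|x-\bar x\|\le\varepsilon\|x^0-\bar x\|,\qquad \|v(x)\|\le\varepsilon\max_i\|\nabla F_i(x^0)\|,$$
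*where $\bar x$ is a Pareto optimal point, using*
$$\tilde O(\sqrt{\kappa_*})+O\big(\sqrt{\kappa_*}\log(2/\varepsilon)\big)$$
*evaluations. Neither $\bar x$ nor the first term depends on $\varepsilon$.*

*Proof.* Apply Theorem 4.2 with accuracy $1$, and normalize the weights to a vector $\lambda$ with sum one. The unique minimizer $\bar x$ of $F_\lambda$ is Pareto optimal. Run the Chebyshev iteration on $F_\lambda$ with the returned spectral bounds. After $t$ steps, both $x^0-\bar x$ and $\nabla F_\lambda(x^0)$ have been multiplied by a matrix of norm at most
$$2\Big(\frac{\sqrt{2\kappa_*}-1}{\sqrt{2\kappa_*}+1}\Big)^t.$$
Finally, $\|v(x)\|\le\|\nabla F_\lambda(x)\|$. □

**Remark 5.1.** The exponent $1/2$ in Corollary 5.1 is optimal already for $m=1$ [1, 2].

**Remark 5.2.** A decision maker may admit only weights in the convex hull of given vectors $\lambda^1,\ldots,\lambda^l\ge0$. If $\sum_jH(\lambda^j)\succ0$, Theorem 4.2 applies to $F_{\lambda^1},\ldots,F_{\lambda^l}$. It then finds a nearly best-conditioned admissible trade-off.

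We next turn to the preconditioning problems of [9, Theorems 1 and 2], where the exponent of $\kappa_*$ is $3/2$. Write $\operatorname{nnz}$ for the number of nonzero entries.

**Corollary 5.2.** *In each case below, let $\kappa_*$ be the least value of the indicated condition number over diagonal $W\succeq0$. For $0<\varepsilon\le1$, a matrix $W$ attaining at most $(1+\varepsilon)\kappa_*$ can be found with probability at least $1-\delta$, at the following cost.*

*(i) For $\operatorname{cond}(A^\top WA)$, where $A$ has full column rank and no zero row: $\tilde O(\operatorname{nnz}(A)\sqrt{\kappa_*})$ operations.*

*(ii) For $\operatorname{cond}(W^{1/2}KW^{1/2})$, where $K\succ0$: $\tilde O(\operatorname{nnz}(K)\sqrt{\kappa_*})$ operations.*

*Proof.* (i) Take $H_i=a_ia_i^\top$, where $a_i^\top$ is the $i$th row of $A$. An evaluation costs $O(\operatorname{nnz}(A))$ operations.

(ii) Call $(\Delta,b)$ a *certificate* for $K$ if $\Delta\succ0$ is diagonal and $\Delta\preceq K\preceq b\Delta$. The least possible $b$ is $\kappa_*$.

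*Step 1: improving a certificate.* Given $(\Delta,b)$, we find a certificate within a factor $1+\varepsilon$ of the best one, using $\tilde O(\sqrt b)$ products with $K$. Rescale so that $I\preceq K\preceq bI$. With the coordinate vectors $e_i$, take
$$H_i=K^{1/2}e_ie_i^\top K^{1/2}/K_{ii}.$$
Then (A) holds. For $W=\operatorname{diag}(w_i/K_{ii})$, the matrix $H(w)=K^{1/2}WK^{1/2}$ has the same spectrum as $W^{1/2}KW^{1/2}$.

Run Algorithm 4, storing each column $x$ as $K^{-1/2}x$. Inner products, seminorms and products with $H(w)$ then require only products with $K$. It remains to generate the sketches.

In Algorithm 1, take $r$ even. The matrix $B^{1/2}\Xi$ has the same law as $K^{1/2}W^{1/2}\Xi$, where $W$ corresponds to $c+u$. It is stored as $W^{1/2}\Xi$.

All other sketches in a successful run have $\tilde O(1)$ columns in total. For these, store $q(K)\Xi$, where the polynomial $q$ satisfies $|xq(x)^2-1|\le\iota'\le1/2$ on $[1,b]$. By Proposition 2.1, degree $O(\sqrt b\log(2b/\iota'))$ suffices. The covariance of each represented column is multiplied by $Kq(K)^2$. Its Kullback–Leibler divergence from the exact law is at most $n\iota'^2/2$, so its total variation distance is at most $\sqrt n\,\iota'$. A choice with $\log(1/\iota')=\tilde O(1)$ makes the total additional failure probability at most $\delta/2$.

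*Step 2: finding a certificate.* We use a homotopy, as in [9]. Scale $K$ to have unit diagonal, so that $(nI,2)$ is a certificate for $K+nI$. If $(\Delta,b)$ is a certificate for $K$, then $(\Delta+tI,b)$ is one for $K+tI$. Hence the optimal value for $K+tI$ is at most $\kappa_*$.

For $t=n,n/2,\ldots$, use Step 1 to obtain a certificate $(\Delta,b)$ for $K+tI$ with $b\le2\kappa_*$. Then $(\Delta/2,2b)$ is a certificate for the next value of $t$. Stop when $\Delta\succeq2tI$, in which case $(\Delta/2,2b)$ is a certificate for $K$.

Comparing diagonals gives $\Delta\succeq I/(2\kappa_*)$, so this happens after $O(\log(2n\kappa_*))$ stages. One more application of Step 1 finishes the proof, with failure probability $\delta/(2j^2)$ assigned to the $j$th application. □

## 6. Conclusion

For convex quadratic objectives whose Hessians have a positive definite sum, nearly best-conditioned weights can be found by a randomized method with $\tilde O(\sqrt{\kappa_*})$ evaluations. Up to logarithmic factors, choosing these weights costs no more than the standard bound for minimizing the resulting sum. The same bound holds for one-sided and two-sided diagonal preconditioning.

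The results are theoretical. The hidden powers of the logarithms and of $1/\varepsilon$ are large, exact arithmetic is assumed, and we report no numerical experiments. We make no claim for nonquadratic objectives. Since our method changes the weights as well as the stepsize, it does not settle the question in [5] on the convergence of their second scheme. A practical version of Algorithm 4 and an analysis in finite precision remain open.
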